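\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\U}{\Upsilon}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{The Price of Projecting onto the Grassmann Manifold in Space-Time Constellation Recognition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Du, Zhu, Zhang and Huang recognize a space-time constellation by reducing each received matrix to its dominant subspace and clustering these points on the Grassmann manifold. We ask how reliable any receiver can be after this reduction. The setting is i.i.d.\ Rayleigh block fading with $m$ transmit antennas, $n\ge m$ receive antennas, block length $T\ge 2m$, signal-to-noise ratio $\rho$, and $L=\rho^R$ codewords, where $R\le m(T-m)$. If $T\ge m+n$, or if $m$ is even and $T\ge m+n-2$, the least error probability over all constellations and all subspace-based detectors is $\rho^{-d(R)}$ for an explicit piecewise linear function $d$. This holds at every such rate, up to a constant factor, or up to a factor $\log\rho$ for at most $m$ exceptional values of $T$. Random constellations attain the bound even below the critical rate. There the converse rests on a covering argument for intersecting Schubert varieties. For shorter blocks we settle high rates, fixed constellation sizes, and all rates for $m=2$. Under the block-length condition above, exact clustering of $N=\rho^a$ subspaces, with $a>R>0$, is possible for an unknown random constellation if $a<d(R)$, and impossible for every constellation if $a>d(R)$. For $(m,n,T)=(2,4,4)$, the setting simulated by Du \emph{et al.}, the reduction lowers the diversity order from $8$ to $4$, and the clustering threshold is $NL=\rho^{4+o(1)}$.
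\end{abstract}

\section{Introduction}

A Grassmann constellation carries information in the column space of the transmitted matrix, so it can be demodulated without channel state information. Du \emph{et al.}~\cite{du} proposed to recognize an unknown constellation of this kind in two stages. Each received matrix is first replaced by its dominant left singular subspace, called a \emph{Grassmann symbol}. The symbols are then grouped by K-means or by depth-first search. Their analysis relates K-means to maximum-likelihood (ML) detection when the channel is well conditioned. After replacing the channel's singular values by a constant, it gives failure probabilities that decay exponentially in the signal-to-noise ratio (SNR).

The second stage can be replaced by any learning algorithm, and the constellation can be redesigned to suit it. This paper determines how much such changes can achieve under Rayleigh fading. The limit is set by the first stage, which forgets which directions of the received subspace were strong and which were mostly noise.

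\subsection{Related Work and Motivation}

We write $m$ and $n$ for the numbers of transmit and receive antennas, $T$ for the block length, $\rho$ for the SNR, and $L=\rho^R$ for the constellation size.

\subsubsection{Receivers that keep the whole matrix}
For a fixed constellation of subspaces that intersect trivially, ML detection has diversity order $mn$ \cite{hochwald,brehler}. For growing constellations and sufficiently long blocks, Zheng and Tse~\cite{zt02,zt03} found that the optimal exponent is the polygon through the points
\begin{equation}\label{eq:zt}
(R,d)=\big(s(T-m),\,(m-s)(n-s)\big),\qquad s=0,\dots,m.
\end{equation}
Nokleby \emph{et al.}~\cite{nokleby} study a related tradeoff for classifying noisy vectors drawn from subspaces. Converse bounds for the whole matrix also apply to Grassmann symbols, and they already exclude exponential decay under Rayleigh fading. They do not measure what the projection loses, and we know of no earlier converse that does.

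\subsubsection{Channels with subspace outputs}
The operator channel of K\"otter and Kschischang~\cite{kk} and its analog version by Soleymani and Mahdavifar~\cite{soleymani} map subspaces to subspaces. Those works give minimum-distance guarantees against a bounded number of corrupted dimensions. Here the corruption is random, and its law is that of the leading eigenspace of a Wishart matrix. For $n=m$ this is the complex form of the matrix angular central Gaussian law~\cite{chikuse}. For real nonsingular Wishart matrices, Shimizu and Wang~\cite{shimizu} recently gave an exact series. We need a closed-form estimate that is uniform in the SNR, and we derive one.

\subsection{Contributions}

Throughout, $n\ge m$, $T\ge 2m$ and $R\le m(T-m)$. The results are complete under the condition
\begin{equation}\label{eq:cond}
T\ge m+n\quad\text{for odd $m$},\qquad T\ge m+n-2\quad\text{for even $m$}.
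\end{equation}

The main contribution is the optimal error probability of detection from Grassmann symbols (Theorem~\ref{thm:main}). Under \eqref{eq:cond}, its exponent $d(R)$ is the polygon through the points
\begin{equation}\label{eq:ours}
(R,d)=\big(s(T-m)-s(m-s),\,(m-s)(n-s)\big),\qquad s=0,\dots,m,
\end{equation}
with the part steeper than $-1$ replaced by the supporting line of slope $-1$. For $m\ge2$ this lies strictly below \eqref{eq:zt} whenever $0<R<m(T-m)$. If \eqref{eq:cond} fails, we still determine the optimum at high rates, for fixed $L$, and at all rates for $m=2$ (Theorems~\ref{thm:main} and~\ref{thm:short}).

The second contribution is the converse behind the line of slope $-1$ (Proposition~\ref{prop:line}). The classical sphere-packing and random-coding bounds meet only above a critical rate~\cite{gallager}. Below that rate we show that, under \eqref{eq:cond}, no constellation has a better exponent than a random one. The proof uses random slicing and a Vitali covering, two standard tools of geometric measure theory~\cite{mattila}. Its use of crowded balls resembles the use of heavy balls in incidence geometry~\cite{gsw}.

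Finally, we return to clustering. For all sufficiently large constellations, the best exponent of the K-means assignment rule, given the true codewords, is $(n-m+1)(1-\frac{R}{m(T-m)})$ (Theorem~\ref{thm:nn}). In the range of Theorem~\ref{thm:main}, and with polynomially many symbols per codeword, the largest dataset that can be clustered without error has size $\rho^{d(R)+o(1)}$ (Theorem~\ref{thm:cluster}).

\section{Mathematical Preliminaries}

Put $p=T-m\ge m$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide positive constants that depend only on $(m,n,T)$, unless stated otherwise.

\subsection{Principal Angles}

Let $\G$ be the manifold of $m$-dimensional subspaces of $\mathbb{C}^T$, and let $\nu$ be its invariant probability measure. We use the same letter for a subspace and for an orthonormal basis of it. The principal angles between $\U,X\in\G$ are $\theta_1\le\dots\le\theta_m$, and we set $\theta_0=0$. The chordal distance, called the Procrustes distance in \cite{du}, is $d_p(\U,X)=(\sum_i\sin^2\theta_i)^{1/2}$. The sines are the $m$ largest singular values of $(I-XX^H)\U\U^H$. By Weyl's inequality, each is $1$-Lipschitz in either argument.

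If $\U$ has law $\nu$, the ordered variables $x_i=\sin^2\theta_i$ have density proportional to
\begin{equation}\label{eq:jacobi}
\prod_i x_i^{T-2m}\prod_{i<j}(x_j-x_i)^2 .
\end{equation}
A closed ball of radius $r\lesssim1$ has measure $\nu(\cB(X,r))\asymp r^{2mp}$. See \cite{james,dai} for both facts.

\subsection{Graph Coordinates}

Choose an orthonormal basis of $\mathbb{C}^T$ whose first $m$ vectors span a given point of $\G$. For $Z\in\mathbb{C}^{p\times m}$, let $[Z]$ be the column space of $\binom{I}{Z}$. On bounded sets of $Z$, the measure $\nu$ is comparable to Lebesgue measure. The sines of the angles between $[Z]$ and $[\Delta]$ are the singular values of
\begin{equation}\label{eq:chart}
(I+\Delta\Delta^H)^{-1/2}(Z-\Delta)(I+Z^HZ)^{-1/2}.
\end{equation}
In particular, they are at most the corresponding singular values of $Z-\Delta$.

\subsection{Schubert Varieties}

For an integer $0\le s\le m$ and $\tau>0$, define
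\[
\cS_s(X)=\{\U:\dim(\U\cap X)\ge s\},\qquad \cA_s(X,\tau)=\{\U:\sin\theta_s(\U,X)\le\tau\}.
\]
The first set is a Schubert variety of complex codimension $c(s)=s(T-2m+s)$. The second is a tube around it. The following lemmas are proved in Appendices~\ref{app:tube} and~\ref{app:slice}. Neither needs a smoothness or transversality assumption.

\begin{lemma}[Local volume of a tube]\label{lem:tube}
If $\U_0\in\cS_s(X)$ and $0<r\le1$, then
\[
\nu\big(\cA_s(X,\tau)\cap\cB(\U_0,r)\big)\gtrsim r^{2mp}\min(1,\tau/r)^{2c(s)}.
\]
\end{lemma}

\begin{lemma}[Size of an intersection]\label{lem:slice}
Let $1\le s\le m/2$ and $X,X'\in\G$. Then $\cS_s(X)\cap\cS_s(X')$ is nonempty. Every finite cover of it by balls of radii $r_j\le4$ satisfies $\sum_j r_j^{2mp-4c(s)}\gtrsim1$.
\end{lemma}

\section{System Model}

We use the model of \cite{du}, with their SNR multiplied by the constant $T/m$. A codeword $X$ is drawn uniformly from a constellation $\F=\{X_1,\dots,X_L\}\subset\G$. The received matrix is
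\[
Y=\sqrt{\rho}\,XH+W,
\]
where $H\in\mathbb{C}^{m\times n}$ and $W\in\mathbb{C}^{T\times n}$ are independent and have i.i.d.\ $\mathcal{CN}(0,1)$ entries. Different blocks are independent. The Grassmann symbol $\U\in\G$ is the span of the $m$ leading left singular vectors of $Y$. A \emph{Grassmann receiver} is any procedure that depends on the received matrices only through these subspaces. Both clustering algorithms of \cite{du} are Grassmann receivers.

We assume $\rho\ge3$ and $2\le L\le\rho^{mp}$, and write
\[
R=\log_\rho L,\qquad \delta=\rho^{-1/2},\qquad h=\ln\rho,\qquad \kappa=n+p.
\]

\section{Problem Formulation}

Let $f(\U|X)$ be the density of the Grassmann symbol with respect to $\nu$, and put $f_\ell=f(\cdot|X_\ell)$. The best Grassmann receiver that knows $\F$ has symbol error probability
\begin{equation}\label{eq:pe}
P_e(\F)=\frac1L\int\Big(\sum_\ell f_\ell-\max_\ell f_\ell\Big)d\nu .
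\end{equation}
We want to determine $P^*(L,\rho)=\inf_{|\F|=L}P_e(\F)$.

The answer involves three convex functions on $[0,m]$. They are defined at the integers by
\[
c(s)=s(T-2m+s),\qquad g(s)=(m-s)(n-s),\qquad u(s)=c(s)+g(s),
\]
and \emph{by linear interpolation in between}. For all $s\in[0,m]$,
\begin{equation}\label{eq:identity}
g(s)=mn-\kappa s+c(s).
\end{equation}
The slopes of $c$ lie in $[1,T]$, and those of $g$ are at most $-1$. The slope of $u$ on $[j-1,j]$ is $4j-2-(n+3m-T)$. Let $s_*$ be the smallest minimizer of $u$, which is an integer. The formula for the slope shows that \eqref{eq:cond} is equivalent to $s_*\le m/2$. Define
\begin{equation}\label{eq:d}
d(R)=\min_{0\le s\le m}\big\{g(s)+(c(s)-R)^+\big\}
=\begin{cases}u(s_*)-R,&R\le c(s_*),\\ g(c^{-1}(R)),&R\ge c(s_*).\end{cases}
\end{equation}
This is the curve described by \eqref{eq:ours}, and $c(s_*)$ is its critical rate.

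\section{Optimal Detection from Grassmann Symbols}

\subsection{Signal Distribution}

Define the \emph{alignment} of two subspaces as
\[
\alpha(\U,X)=\sum_{i=1}^m\min\{1,-\log_\rho\sin^2\theta_i\}\in[0,m].
\]
It counts the dimensions that they share at resolution $\delta$. It is a truncated form of the product of sines that is used as a design criterion between codewords~\cite{brehler}. The next two lemmas are proved in Appendices~\ref{app:density} and~\ref{app:volume}.

\begin{lemma}[Density of a Grassmann symbol]\label{lem:density}
Uniformly in $\U$, $X$ and $\rho$,
\[
f(\U|X)\asymp\rho^{mp}\prod_{i=1}^m\max(1,\rho\sin^2\theta_i)^{-\kappa}=\rho^{\kappa\alpha(\U,X)-mn}.
\]
\end{lemma}

\begin{lemma}[Volume of a level set]\label{lem:volume}
For every real $s\in[0,m]$, $\nu\{\U:\alpha(\U,X)\ge s\}\asymp\rho^{-c(s)}$.
\end{lemma}

Let $\alpha$ be the alignment of a received symbol with its own codeword. The two lemmas and \eqref{eq:identity} give the first bound below, and a geometric sum gives the second:
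\begin{equation}\label{eq:tail}
\Pr(s\le\alpha<s+1/h)\lesssim\rho^{-g(s)},\qquad \Pr(\alpha\le s)\lesssim\rho^{-g(s)}.
\end{equation}

\subsection{Random Constellations}

Draw the codewords independently from $\nu$, and detect by maximizing the alignment. Fix a margin $\eta\ge0$. Given $X$ and $\U$, Lemma~\ref{lem:volume} shows that a particular wrong codeword has alignment at least $\alpha-\eta$ with probability $\lesssim\rho^{T\eta-c(\alpha)}$. Apply the union bound, truncated at $1$, and then \eqref{eq:tail}. For any $s_0\ge0$ this gives
\begin{equation}\label{eq:rc}
\Pr\big(\alpha\le s_0,\ \text{some wrong codeword has alignment}\ge\alpha-\eta\big)
\lesssim\rho^{T\eta}\sum_{s\le s_0}\rho^{-g(s)-(c(s)-R)^+},
\end{equation}
where $s$ runs over the multiples of $1/h$ in $[0,m]$.

Take $\eta=0$ and $s_0=m$. The sum has $O(h)$ terms, so the mean error probability is $\lesssim\rho^{-d(R)}\ln\rho$. The function $g+(c-R)^+$ is convex and has integer slopes. If no slope of $u$ is zero, the terms decrease geometrically away from the largest one, and the factor $\ln\rho$ can be dropped.

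\subsection{Two Converse Bounds}

Suppose that $f_\ell\ge\varphi$ on a set $\cA_\ell$, for each $\ell$. Then \eqref{eq:pe} gives
\begin{equation}\label{eq:overlap}
P_e(\F)\ge\frac{\varphi}{L}\int\Big(\sum_\ell 1_{\cA_\ell}-1\Big)^+d\nu .
\end{equation}
The first bound uses sets so large that they must overlap.

\begin{proposition}[Sphere-packing bound]\label{prop:sp}
Every constellation satisfies $P_e(\F)\gtrsim\rho^{-g(c^{-1}(R))}$.
\end{proposition}

\begin{proof}
Let $\cA_\ell=\{\U:\alpha(\U,X_\ell)\ge s\}$. By Lemma~\ref{lem:volume}, $\nu(\cA_\ell)\ge\gamma\rho^{-c(s)}$ for a constant $\gamma\le1$. If $L\ge2/\gamma$, choose $s$ so that $\rho^{c(s)}=\gamma L/2$. Otherwise choose $s=0$, so that $\cA_\ell=\G$. In both cases $\sum_\ell\nu(\cA_\ell)\ge2$ and $s=c^{-1}(R)-O(1/h)$. The integral in \eqref{eq:overlap} is then at least $1$. By Lemma~\ref{lem:density} and \eqref{eq:identity}, $P_e(\F)\gtrsim\rho^{\kappa s-mn-R}\asymp\rho^{-g(c^{-1}(R))}$.
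\end{proof}

At low rates the relevant sets are thin tubes, and their total volume is too small to force an overlap. They overlap for another reason: for $s\le m/2$, a received subspace can share $s$ dimensions with each of two arbitrary codewords. The difficulty is that the pairwise overlaps cannot simply be added, because a constellation could make many tubes cross at the same places. We show that wherever this happens, the tubes also overlap heavily in a correspondingly larger ball.

\begin{proposition}[Intersection bound]\label{prop:line}
Let $s$ be an integer with $1\le s\le m/2$. Every constellation of size $2\le L\le\rho^{c(s)}$ satisfies $P_e(\F)\gtrsim L\rho^{-u(s)}$.
\end{proposition}

\begin{proof}
Write $c=c(s)$, $\cS_\ell=\cS_s(X_\ell)$ and $\Omega=\bigcup_{\ell\ne\ell'}(\cS_\ell\cap\cS_{\ell'})$. Let $\Lambda(\U,r)$ be the number of indices $\ell$ for which $\cS_\ell$ meets $\cB(\U,r)$.

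\emph{Step 1: Selecting crowded balls.} For $\U\in\Omega$, let $r(\U)$ be the largest $r\in\{\delta,4\delta,4^2\delta,\dots\}$ such that
\[
\Lambda(\U,r)\ge(r/\delta)^{2c}.
\]
The value $r=\delta$ qualifies. Since $\Lambda\le L\le\delta^{-2c}$, we have $r(\U)\le1$.

Select points $\U_j\in\Omega$ greedily, in nonincreasing order of $r_j=r(\U_j)$, so that the balls $\cB_j=\cB(\U_j,2r_j)$ are disjoint. The selection ends after finitely many steps because $r_j\ge\delta$. For each $\U\in\Omega$, the ball $\cB(\U,2r(\U))$ meets some $\cB_j$ with $r_j\ge r(\U)$. Hence the balls $\cB(\U_j,4r_j)$ cover $\Omega$. By the maximality of $r_j$,
\begin{equation}\label{eq:stop}
\Lambda(\U_j,4r_j)<(4r_j/\delta)^{2c}.
\end{equation}

\emph{Step 2: Their total volume.} Fix $\ell\ne\ell'$. The balls $\cB(\U_j,4r_j)$ that meet both $\cS_\ell$ and $\cS_{\ell'}$ cover $\cS_\ell\cap\cS_{\ell'}$. Apply Lemma~\ref{lem:slice} to this cover, sum over all pairs, and use \eqref{eq:stop}:
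\begin{equation}\label{eq:total}
L^2\lesssim\sum_j\Lambda(\U_j,4r_j)^2\,r_j^{2mp-4c}\lesssim\delta^{-4c}\sum_j\nu(\cB_j).
\end{equation}

\emph{Step 3: Overlap inside each ball.} Put $\cA_\ell=\cA_s(X_\ell,2K\delta)$. We claim that for a large enough constant $K$,
\begin{equation}\label{eq:load}
\sum_\ell\nu(\cA_\ell\cap\cB_j)\ge2\nu(\cB_j)\qquad\text{for every }j.
\end{equation}
Suppose first that $r_j\le K\delta$. The center $\U_j$ lies on two of the varieties. By the Lipschitz property of $\sin\theta_s$, both of their tubes contain $\cB_j$.

Suppose next that $r_j>K\delta$. At least $(r_j/\delta)^{2c}$ of the varieties have a point in $\cB(\U_j,r_j)$. The ball of radius $r_j$ about such a point lies in $\cB_j$. By Lemma~\ref{lem:tube}, the left side of \eqref{eq:load} is
\[
\gtrsim(r_j/\delta)^{2c}\,r_j^{2mp}\,(K\delta/r_j)^{2c}\asymp K^{2c}\nu(\cB_j),
\]
with constants that do not depend on $K$. This proves the claim.

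\emph{Step 4: Conclusion.} The balls $\cB_j$ are disjoint. By \eqref{eq:load} and \eqref{eq:total}, the integral in \eqref{eq:overlap} is therefore at least $\sum_j\nu(\cB_j)\gtrsim L^2\rho^{-2c}$. By Lemma~\ref{lem:density}, $f_\ell\gtrsim\rho^{\kappa s-mn}$ on $\cA_\ell$. Hence $P_e(\F)\gtrsim L\rho^{\kappa s-mn-2c}$, which equals $L\rho^{-u(s)}$ by \eqref{eq:identity}.
\end{proof}

\subsection{The Optimal Error Probability}

For $R\ge c(s_*)$, Proposition~\ref{prop:sp} has exponent $d(R)$. If $R<c(s_*)$ and \eqref{eq:cond} holds, then $1\le s_*\le m/2$, and Proposition~\ref{prop:line} with $s=s_*$ has exponent $d(R)$. Together with \eqref{eq:rc}, this proves the main result.

\begin{theorem}[Optimal Grassmann receiver]\label{thm:main}
Let $n\ge m$, $T\ge2m$, $\rho\ge3$ and $2\le L=\rho^R\le\rho^{m(T-m)}$. Suppose that \eqref{eq:cond} holds or that $R\ge c(s_*)$. Then
\[
\rho^{-d(R)}\lesssim P^*(L,\rho)\lesssim\rho^{-d(R)}\ln\rho .
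\]
The factor $\ln\rho$ can be omitted unless $n+3m-T\in\{2,6,\dots,4m-2\}$. The upper bound holds on average for uniformly random constellations with maximum-alignment detection.
\end{theorem}

When \eqref{eq:cond} fails, removing close pairs from a random constellation improves the exponent at low rates. Appendix~\ref{app:short} proves the following.

\begin{theorem}[Short blocks]\label{thm:short}
Let $n\ge m$ and $T\ge2m$, and suppose that \eqref{eq:cond} fails.
\begin{enumerate}
\item[(a)] For fixed $L$, $P^*(L,\rho)\asymp\rho^{-u(\lfloor m/2\rfloor)}$, with constants that may depend on $L$.
\item[(b)] If $m=2$, then $P^*(L,\rho)\asymp\rho^{-(n+T-4)(1-R/(2p))}$ uniformly for $2\le L\le\rho^{2p}$.
\end{enumerate}
\end{theorem}

\section{Performance of Clustering on the Grassmannian}

\subsection{The K-means Assignment Rule}

The K-means separability probability $p_{\sf sep}$ of \cite{du} is the probability that a Grassmann symbol is closer, in $d_p$, to its own codeword than to any other. Appendix~\ref{app:nn} determines its best possible behavior.

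\begin{theorem}[K-means separability]\label{thm:nn}
Let $n\ge m$ and $T\ge2m$. There is a constant $L_0=L_0(m,T)$ such that, for $L_0\le L\le\rho^{mp}$,
\[
\inf_{|\F|=L}(1-p_{\sf sep})\asymp\rho^{-(n-m+1)(1-R/(mp))}.
\]
\end{theorem}

This exponent has the same form as that of linear receivers on the coherent channel~\cite{kumar}. In both cases one weak direction of $H$ is enough to cause an error.

\subsection{The Threshold for Exact Clustering}

A receiver is now given $N$ independent Grassmann symbols. As in the simulations of \cite{du}, it \emph{succeeds} if its partition of the symbols agrees exactly with the partition by transmitted codeword.

The following procedure uses $\rho$, $L$ and a small parameter $\epsilon>0$, but not the constellation. Its first step borrows the notion of a core point from density-based clustering~\cite{ester}. Put $r=\rho^\epsilon\delta$.
\begin{enumerate}
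\item Call a symbol a \emph{core symbol} if at least $N/(2L)$ symbols lie within distance $2r$ of it.
\item Choose a maximal set of core symbols whose pairwise distances exceed $6r$. These are the estimated codewords.
\item Assign every symbol to the estimated codeword with which it has the largest alignment.
\end{enumerate}

\begin{theorem}[Clustering threshold]\label{thm:cluster}
Let $n\ge m$ and $T\ge2m$. Fix $0<R<mp$ and $a>R$, and suppose that \eqref{eq:cond} holds or that $R\ge c(s_*)$. Let $L=\lceil\rho^R\rceil$, $N=\lceil\rho^a\rceil$ and $\rho\to\infty$.
\begin{enumerate}
\item[(a)] If $a>d(R)$, the success probability tends to $0$ for every sequence of constellations and Grassmann receivers, even if the receiver knows the constellation.
\item[(b)] If $a<d(R)$, the constellation is uniformly random, and $\epsilon$ is small enough, then with probability tending to $1$ the procedure succeeds and finds every codeword to within distance $3r$.
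\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cluster}.

\subsection{Effects of the Parameters}

\begin{itemize}
\item \textbf{Block length.} By Theorems~\ref{thm:main} and~\ref{thm:short}(a), the best diversity order of a Grassmann receiver for fixed $L$ is
\[
\min_{s=0,\dots,\lfloor m/2\rfloor}\{mn-s(n+3m-T-2s)\}.
\]
For $m\ge2$, the projection therefore preserves the full diversity $mn$ if and only if $T\ge n+3m-2$.

\item \textbf{Receive antennas.} If $T=2m$ and $m$ is even, this diversity order is $mn/2$ for every $n\ge m$. A large receive array makes the typical channel well conditioned, but half of the diversity is still lost.

\item \textbf{Constellation size.} Each corner of \eqref{eq:ours} lies $s(m-s)$ to the left of the matching corner of \eqref{eq:zt}. This number is the dimension of the set of $s$-dimensional subspaces of $\U$. It can be read as the cost of not knowing which directions are reliable. Errors and erasures differ in a similar way for rank-metric codes~\cite{silva}.

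\item \textbf{Dataset size.} For $(m,n,T)=(2,4,4)$, the default setting of \cite{du}, we have $d(R)=4-R$ on all of $[0,4]$. In the regime of Theorem~\ref{thm:cluster}, the threshold is thus $NL=\rho^{4+o(1)}$, and success requires $R<2$.
\end{itemize}

Table~\ref{tab} compares the three kinds of receiver. The gap between its last two columns can be closed by a better algorithm on the Grassmannian. The gap to the whole-matrix receiver cannot.

\begin{table}[h]
\centering
\caption{Best diversity order for a fixed constellation size $L\ge L_0$.}
\label{tab}
\begin{tabular}{c|ccc}
$(m,n,T)$ & Whole matrix & Best Grassmann receiver & K-means rule\\ \hline
$(2,4,4)$ & 8 & 4 & 3\\
$(2,10,4)$ & 20 & 10 & 9\\
$(2,4,8)$ & 8 & 8 & 3\\
$(4,4,8)$ & 16 & 8 & 1
\end{tabular}
\end{table}

\section{Concluding Remarks}

Under \eqref{eq:cond}, the curve $d(R)$ is the exact limit of receivers that learn from received subspaces, and a random constellation reaches it. Doing better requires keeping more of the received matrix, such as its singular values together with their directions. The optimal exponent remains open when $m\ge3$, condition \eqref{eq:cond} fails, and $0<R<c(s_*)$. In that range $s_*>m/2$, so the varieties $\cS_{s_*}(X)$ of two codewords need not meet, and Lemma~\ref{lem:slice} does not apply.

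\appendices

\section{Proof of Lemma~\ref{lem:tube}}\label{app:tube}

Choose an orthonormal basis $v_1,\dots,v_m$ of $\U_0$ with $v_1,\dots,v_s\in X$. Draw $z_1,\dots,z_m$ independently and uniformly from the ball of radius $r/\sqrt m$ in $\U_0^\perp$. Let $\U$ be the span of the vectors $v_i+z_i$. By \eqref{eq:chart}, $\U\in\cB(\U_0,r)$, and the law of $\U$ has density $\lesssim r^{-2mp}$ with respect to $\nu$. It suffices to show that $\U\in\cA_s(X,\tau)$ with probability $\gtrsim\min(1,\tau/r)^{2c(s)}$.

Condition on $z_{s+1},\dots,z_m$, and let $V$ be the span of the $v_i+z_i$ with $i>s$. Since $T\ge2m$, almost surely $V\cap X=\{0\}$. The orthogonal projection $\Pi$ onto $(X+V)^\perp$ then has rank $T-2m+s$. Its restriction to $\U_0^\perp$ is a contraction of at most that rank. So the events $\|\Pi z_i\|\le\tau/\sqrt m$, for $i\le s$, are independent, and each has probability $\gtrsim\min(1,\tau/r)^{2(T-2m+s)}$.

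Suppose that all $s$ events occur. For $i\le s$, choose $y_i\in V$ with $z_i-\Pi z_i-y_i\in X$. For $b\in\mathbb{C}^s$, the vector $\sum_{i\le s}b_i(v_i+z_i-y_i)$ belongs to $\U$ and lies within $\tau\|b\|$ of $X$. Its coordinates along $v_1,\dots,v_s$ are $b_1,\dots,b_s$, so its norm is at least $\|b\|$. These vectors form an $s$-dimensional subspace of $\U$. The min--max principle gives $\sin\theta_s\le\tau$. \qed

\section{Proof of Lemma~\ref{lem:slice}}\label{app:slice}

Fix subspaces $E\subset E'$ of dimensions $m-2s$ and $p+s$, and let $\mathcal{W}=\{\U\in\G:E\subset\U\subset E'\}$. This is a compact smooth submanifold of complex dimension $2s(p+s-m)=2c(s)$.

Both $X\cap E'$ and $X'\cap E'$ have dimension at least $m+(p+s)-T=s$. Take an $s$-dimensional subspace of each. Together with $E$ they span at most $m$ dimensions inside $E'$, so some $\U\in\mathcal{W}$ contains both. Thus $\mathcal{W}$ meets $\cS_s(X)\cap\cS_s(X')$. The same argument applies to $U\mathcal{W}$ for every unitary matrix $U$.

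For $r\le4$, the manifold $\mathcal{W}$ is covered by $O(r^{-4c(s)})$ balls of radius $r$. Its $r$-neighborhood therefore has measure $\lesssim r^{2mp-4c(s)}$. For Haar-distributed $U$, this measure is the probability that $U\mathcal{W}$ meets a given ball of radius $r$. Since $U\mathcal{W}$ always meets some ball of the cover, the union bound proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:density}}\label{app:density}

Given $X$, the matrix $Y$ has density $\pi^{-Tn}(1+\rho)^{-mn}e^{-\tr(QYY^H)}$, where $Q=I-\frac{\rho}{1+\rho}XX^H$. Put $q=\min(T,n)$. Under Lebesgue measure on $Y$, the eigenvectors of $YY^H$ are Haar distributed. Its nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_q$ carry the weight $\prod_i\lambda_i^{|T-n|}\prod_{i<j}(\lambda_i-\lambda_j)^2$ \cite{james}.

Write $YY^H=\U S\U^H+\U_\perp S'\U_\perp^H$, where $S$ has eigenvalues $\lambda_1,\dots,\lambda_m$. The squared Vandermonde factor of these $m$ eigenvalues and the eigenvectors of $S$ combine into Lebesgue measure $dS$ on Hermitian matrices. Hence
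\[
f(\U|X)=\frac{C}{(1+\rho)^{mn}}\iint_{S\succeq\lambda_{m+1}I}e^{-\tr(MS)-\tr(M'S')}(\det S)^{|T-n|}\prod_{j=m+1}^{q}\det(S-\lambda_jI)^2\,dS\,d\mu(S'),
\]
where $M=\U^HQ\U$ and $M'=\U_\perp^HQ\U_\perp$. The constant $C$ and the unitarily invariant measure $\mu$ depend only on $(m,n,T)$. Under $\mu$, the eigenvalues $\lambda_{m+1},\dots,\lambda_q$ have a polynomial density. If $q=m$, then $\mu$ is a point mass at $0$ and we set $\lambda_{m+1}=0$.

The eigenvalues of $M$ are $(1+\rho\sin^2\theta_i)/(1+\rho)\in[\sin^2\theta_i,1]$. Also $(\cos^2\theta_m)I\preceq M'\preceq I$. On the domain of integration it follows that
\[
\tr(MS)+\tr(M'S')\ge\lambda_{m+1}\sin^2\theta_m+\lambda_{m+1}\cos^2\theta_m=\lambda_{m+1}.
\]
The left side is therefore at least $(\tr(MS)+\lambda_{m+1})/2$. Use $\det(S-\lambda_jI)\le\det S$ and $|T-n|+2(q-m)=\kappa-m$. The double integral is at most
\[
\int e^{-\lambda_{m+1}/2}d\mu\int_{S\succeq0}e^{-\tr(MS)/2}(\det S)^{\kappa-m}dS\asymp(\det M)^{-\kappa}.
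\]
The last step substitutes $S=M^{-1/2}\tilde SM^{-1/2}$, whose Jacobian is $(\det M)^{-m}$.

For the lower bound, restrict to $\lambda_{m+1}\le1$ and $\tilde S\succeq2I$. Then $S\succeq2M^{-1}\succeq2I$, so $\det(S-\lambda_jI)\ge2^{-m}\det S$. Also $\tr(M'S')\le p$. The same substitution shows that the double integral is $\gtrsim(\det M)^{-\kappa}$. Thus $f\asymp\rho^{-mn}(\det M)^{-\kappa}$, which is the claim because $m\kappa-mn=mp$. \qed

\section{Proof of Lemma~\ref{lem:volume}}\label{app:volume}

This is the eigenvalue-exponent calculation of \cite{zt03}, carried out up to constants. Put $b_i=c(i)-c(i-1)=T-2m+2i-1$. Choose $j\in\{1,\dots,m\}$ with $j-1\le s\le j$, so that $c(s)=\sum_{i<j}b_i+(s-j+1)b_j$.

The expression \eqref{eq:jacobi} is at most $\prod_ix_i^{b_i-1}$. For an upper bound we may therefore treat $t_i=-\ln x_i$ as independent exponential variables with rates $b_i$. The event $\alpha\ge s$ implies $t_j\ge sh-\sum_{i\ne j}\min(t_i,h)$. Its probability is at most
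\[
\rho^{-b_js}\prod_{i\ne j}\mathbb{E}\,e^{b_j\min(t_i,h)}\lesssim\rho^{-b_js}\prod_{i<j}\rho^{b_j-b_i}=\rho^{-c(s)},
\]
because the $b_i$ are strictly increasing.

For the lower bound, put $y_i=\rho^{-1}$ for $i<j$, $y_j=\rho^{-(s-j+1)}$, and $y_i=1$ for $i>j$. On the box $4^{i-m}y_i/2\le x_i\le4^{i-m}y_i$ we have $\alpha\ge s$ and $x_{i+1}\ge2x_i$. The density there is $\asymp\prod_ix_i^{b_i-1}$, so the box has measure $\asymp\prod_iy_i^{b_i}=\rho^{-c(s)}$. \qed

\section{Proof of Theorem~\ref{thm:short}}\label{app:short}

\emph{Upper bounds.} We use expurgation~\cite{gallager}. Suppose that certain pairs of subspaces are declared \emph{close}, and that for some $s_1\le s_*$ the following hold:
\begin{itemize}
\item a uniformly random pair is close with probability at most $1/(8L)$;
\item if $X,X'$ are not close, then $\min\{\alpha(\U,X),\alpha(\U,X')\}\le s_0$ for all $\U$, where $s_0=s_1+O(1/h)$.
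\end{itemize}
Draw $2L$ random codewords. By Markov's inequality, with probability at least $1/2$ at most $L$ of them belong to a close pair. With probability at least $3/4$, the probability of the event in \eqref{eq:rc} with $\eta=0$, conditional on the constellation, is at most four times its mean. Fix a constellation with both properties, and keep $L$ codewords that belong to no close pair. Any error among these has $\alpha\le s_0$. Since $u$ has slope at most $-1$ on $[0,s_*]$,
\begin{equation}\label{eq:exp}
P^*(L,\rho)\lesssim L\sum_{s\le s_0}\rho^{-u(s)}\lesssim L\rho^{-u(s_1)}.
\end{equation}

For (a), call a pair close if its smallest angle has sine at most $\epsilon$, where $\epsilon=\epsilon(L)$ is small. Suppose that $\U$ has more than $m/2$ sines at most $\epsilon/2$ with $X$, and likewise with $X'$. By a dimension count, some unit vector of $\U$ is within $\epsilon/2$ of both $X$ and $X'$, so the pair is close. We may therefore take $s_1=\lfloor m/2\rfloor$ in \eqref{eq:exp}.

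For (b) we have $s_*=2$. Call a pair close if its distance is at most $r=\epsilon L^{-1/(4p)}$, for a small constant $\epsilon$. If a pair is not close, any $\U$ is farther than $r/2$ from one of its members. The alignment with that member is at most $1+\log_\rho(8/r^2)$, so we may take $s_1=1+R/(2p)$. Since $u(1)=\kappa-2=n+T-4$ and $u(2)=2p$, the exponent in \eqref{eq:exp} is $u(s_1)-R=(\kappa-2)(1-R/(2p))$.

\emph{Lower bound in (a).} For $m\ge2$ and $\rho\ge L$, use Proposition~\ref{prop:line} with $s=\lfloor m/2\rfloor$. For $m=1$ or $\rho<L$, use the bound $P^*\gtrsim\rho^{-mn}$, which follows from Proposition~\ref{prop:sp}.

\emph{Pairing of codewords.} The following holds for every $m$, and is used again in Appendix~\ref{app:nn}. Let $L\ge L_0$, with $L_0$ large. By comparing volumes, any $L/2$ points of $\G$ include two at distance $\lesssim L^{-1/(2mp)}$. So every constellation contains at least $L/4$ disjoint pairs at such a distance. Write such a pair as $X=[0]$ and $X'=[\Delta]$, with $\Delta$ diagonal and nonnegative and with largest entry $\Delta_{11}=w$. Then $w$ is small and
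\begin{equation}\label{eq:w}
\rho w^2\lesssim\rho^{1-R/(mp)}.
\end{equation}
For any detector, the conditional error probabilities of $X$ and $X'$ sum to at least
\[
J=\int\min\{f(\cdot|X),f(\cdot|X')\}\,d\nu .
\]
If $w\le\delta$, both densities are $\gtrsim\rho^{mp}$ on $\cB(X,\delta)$, and so $J\gtrsim1$.

\emph{Lower bound in (b).} The case $L<L_0$ follows from (a). For $L\ge L_0$, by the pairing and \eqref{eq:w}, it suffices to show $J\gtrsim(\rho w^2)^{2-\kappa}$ when $w>\delta$. Put $\sigma=\Delta_{22}$. For complex $z,y$ with $|z|\le w$ and $w/2\le|y|\le w$, let $Z$ have top block
\[
\begin{pmatrix}z&y\\ zv/y&v\end{pmatrix},\qquad v=\sigma(1-z/w),
\]
and zeros below it. Its entries are $O(w)$. Both $Z$ and $Z-\Delta$ have rank at most one, since their top blocks have determinant zero.

Now perturb each of the $2p-2$ entries other than $z$ and $y$ by at most $\delta$. The resulting set of subspaces has measure $\asymp w^4\delta^{4p-4}$. By \eqref{eq:chart}, each of its points has $\sin\theta_1\lesssim\delta$ and $\sin\theta_2\lesssim w$ with respect to both codewords. Lemma~\ref{lem:density} gives
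\[
J\gtrsim w^4\delta^{4p-4}\rho^{2p}(\rho w^2)^{-\kappa}=(\rho w^2)^{2-\kappa},
\]
as required. \qed

\section{Proof of Theorem~\ref{thm:nn}}\label{app:nn}

A greedy packing gives $L$ codewords at pairwise distances $\gtrsim L^{-1/(2mp)}$. For this constellation, an error of the nearest-codeword rule forces $\sin\theta_m\gtrsim L^{-1/(2mp)}$, and hence $\alpha\le m-1+R/(mp)+O(1/h)$. On $[m-1,m]$ we have $g(s)=(n-m+1)(m-s)$, so \eqref{eq:tail} gives the upper bound.

For the lower bound, use the pairing of Appendix~\ref{app:short}. By \eqref{eq:w}, it suffices to show that when $w>\delta$ and $X$ is sent, the symbol is closer to $X'$ than to $X$ with probability $\gtrsim(\rho w^2)^{-(n-m+1)}$.

Let $Z_0$ have the entry $mw$ in position $(1,1)$ and zeros elsewhere. Then $\U_0=[Z_0]\in\cS_{m-1}(X)$, and \eqref{eq:chart} gives
\[
d_p(\U_0,X)=mw\,(1+O(w^2)),\qquad d_p(\U_0,X')\le w\sqrt{m^2-m}\le(m-\tfrac12)w .
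\]
If $L_0$ is large enough, every point of $\cB(\U_0,w/8)$ is therefore closer to $X'$ than to $X$. By Lemma~\ref{lem:tube}, the part of this ball in $\cA_{m-1}(X,\delta)$ has measure $\gtrsim w^{2mp}(\rho w^2)^{-(m-1)(p-1)}$. On that part, $f(\cdot|X)\gtrsim\rho^{mp}(\rho w^2)^{-\kappa}$. The product of the two bounds is $(\rho w^2)^{-(n-m+1)}$. \qed

\section{Proof of Theorem~\ref{thm:cluster}}\label{app:cluster}

(a) Reveal the labels of the first $\lceil N/2\rceil$ symbols. All $L$ labels occur among them, except with probability at most $Le^{-N/(2L)}$. When they all occur, a correct partition determines the labels of the remaining symbols. By independence, no rule finds all of those labels with probability greater than $(1-P_e(\F))^{\lfloor N/2\rfloor}$. The success probability is therefore at most
\[
Le^{-N/(2L)}+e^{-\lfloor N/2\rfloor P^*(L,\rho)}.
\]
The first term tends to $0$ because $a>R$. The second does so by Theorem~\ref{thm:main}, because $a>d(R)$.

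(b) Take $0<\epsilon<\min\{\frac12,\frac{d(R)-a}{6mT}\}$ and put $\xi=3m\epsilon$. Moving one argument of $\alpha$ by at most $6r$ changes each $\max(\delta,\sin\theta_i)$ by a factor of at most $1+6\rho^\epsilon$. For large $\rho$, it therefore changes $\alpha$ by at most $\xi$. The following two events have probability tending to $1$.
\begin{enumerate}
\item[(i)] Every symbol's alignment with its own codeword exceeds its alignment with each other codeword by more than $2\xi$.
\item[(ii)] For every codeword, at least $N/(2L)$ of its symbols lie within distance $r$ of it, and fewer than $N/(2L)$ of its symbols lie farther away.
\end{enumerate}
For (i), apply \eqref{eq:rc} with $\eta=2\xi$ and $s_0=m$. The failure probability is $\lesssim N\rho^{2T\xi-d(R)}\ln\rho\to0$. For (ii), a symbol farther than $r$ from its codeword has $\alpha\le m-2\epsilon+O(1/h)$, which has probability $o(1)$ by \eqref{eq:tail}. The two counts are thus binomial, with means $(1-o(1))N/L$ and $o(N/L)$. Since $N/L$ grows as a power of $\rho$, Chernoff's bound and a union bound give (ii).

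Assume (i) and (ii). Two symbols $\U,\U'$ within distance $6r$ come from the same codeword. Indeed, if their codewords were $X\ne X'$, the function $\alpha(\cdot,X)-\alpha(\cdot,X')$ would exceed $2\xi$ at $\U$ and be less than $-2\xi$ at $\U'$. But it changes by at most $2\xi$ between these points.

By (ii), every symbol within distance $r$ of its codeword is a core symbol, so each codeword has one. Conversely, a core symbol has at least $N/(2L)$ symbols within distance $2r$, all from its own codeword. By (ii), one of them is within $r$ of that codeword. So every core symbol is within $3r$ of its codeword. It follows that Step~2 selects exactly one core symbol for each codeword. Replacing the codewords by these estimates changes each alignment by at most $\xi$. By (i), Step~3 then assigns every symbol correctly. \qed

\end{document}
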